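# How Many Regressions Does Bellman-Error Model Selection Need?

Claude

*Autonomous unpublished manuscript*

**Abstract** The BErMin algorithm of Farahmand and Szepesvári selects one of $P$ action-value functions by running one regression per candidate. We study how far this cost can be reduced. A procedure receives $n$ independent transitions and makes $q\le P$ calls to a black-box regression routine, which approximates the Bellman backup of any bounded function to squared error $b\ge 1/n$. Suppose that the best candidate has Bellman error at most $\varepsilon^2$, and put

$$\Phi=\varepsilon^2+b+\varepsilon\sqrt{bP/q}+\frac{P}{qn}.$$

For discount factors of at least $1/2$, we prove that every procedure has worst-case error $\Omega(\min\{\Phi,\sqrt b\})$. In particular, BErMin's oracle inequality requires $\Omega(P)$ regressions. We also give an algorithm that attains $\Phi$, up to logarithmic factors in the error and the number of calls, whenever $\varepsilon^2\le b$ or $q\ge\sqrt P$. If some candidate has zero Bellman error, it matches BErMin's guarantee, up to logarithms, with about $1+P/(nb)$ regressions.

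**Key words** Reinforcement learning, model selection, Bellman error, oracle complexity, minimax lower bounds

## 1 Introduction

Tuning an offline reinforcement learning method produces a long list of action-value functions, one of which must be chosen. A natural criterion is the Bellman error $\|Q-T^*Q\|_\nu^2$. It involves the conditional expectation $T^*Q$, so it cannot be estimated by simply averaging a loss over held-out transitions.

Farahmand and Szepesvári (2011) handled this by estimating $T^*Q_k$ by regression for every candidate $Q_k$. If each regression has squared error at most $b$ and the best candidate has Bellman error $\varepsilon^2$, their algorithm BErMin returns a candidate with error

$$O\Big(\varepsilon^2+b+\frac{\ln P}{n}\Big).\tag{1}$$

Supervised Bellman Validation (Zitovsky et al. 2023), a practical method of the same kind, also fits $P$ regressions. Each may involve training a neural network, and van der Laan et al. (2026) name this expense as a drawback of the approach.

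A single regression can, however, carry information about many candidates, because its target can be a combination of theirs. We ask how much this can save. Our main result (Theorem 3) is that a budget of $q$ regressions forces two new terms into (1), namely $\varepsilon\sqrt{bP/q}$ and $P/(qn)$, as long as they are below $\sqrt b$. The bound covers randomized procedures whose targets are arbitrary bounded functions, chosen after seeing the data and all earlier fits. It implies that an oracle inequality with factor $A$ in front of $\varepsilon^2+b$ needs $\Omega(P/A^2)$ regressions.

Both terms have the right order. Our algorithm, PoolBE, attains them up to logarithmic factors when $\varepsilon^2\le b$ or $q\ge\sqrt P$ (Theorem 2). Its analysis rests on a deviation bound that holds for all subsets of the candidates at once (Theorem 1).

The closest earlier lower bound is that of Duan et al. (2021), who showed that without regression or double sampling the excess Bellman error over two candidates can stay bounded away from zero; see also Sutton and Barto (2018, Section 11.6). That result does not address a positive regression budget. Tournament methods (Xie and Jiang 2021; Liu et al. 2025; van der Laan et al. 2026) avoid the per-candidate regressions. They require coverage, conditioning or coercivity assumptions, or estimates of occupancy ratios, and (1) requires none of these. Agarwal et al. (2011) study model selection under a computational budget, but their budget is spent on training the models. We know of no earlier bound on the number of regressions needed to validate them.

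Several of our tools have precedents. Hsu et al. (2009) regress on random combinations of labels under a sparsity assumption. Random probing and deflation are standard in diagonal and trace estimation with exact matrix–vector products (Bekas et al. 2007; Meyer et al. 2021; Baston and Nakatsukasa 2022). Our elimination step resembles the filters of robust statistics (Diakonikolas et al. 2016). The lower bound uses the Brownian observation process of stochastic localization (Eldan 2013) and an averaging argument from adaptive sensing (Arias-Castro et al. 2013).

Sections 2 and 3 set up the problem, Section 4 describes the algorithm, and Section 5 proves the bounds.

## 2 Background

### 2.1 Markov Decision Processes

Consider a Markov decision process (MDP) with state space $\mathcal X$, finitely many actions, rewards in $[-1,1]$ and discount factor $\gamma\in(0,1)$. The *backup* of $V:\mathcal X\to[-1,1]$ is

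$$(\mathcal TV)(x,a)=\mathbb E[R+\gamma V(X')\mid X=x,A=a].$$

The Bellman optimality operator is $T^*Q=\mathcal T(\max_aQ(\cdot,a))$.

### 2.2 Offline Data and Notation

The dataset $\mathcal D_n$ consists of $n$ independent transitions $(X_i,A_i,R_i,X_i')$ with $(X_i,A_i)\sim\nu$. The candidates $Q_1,\dots,Q_P$, $P\ge2$, are fixed functions with values in $[-1,1]$. Define

$$V_k=\max_aQ_k(\cdot,a),\qquad g_k=Q_k-\mathcal TV_k,\qquad e_k=\|g_k\|_\nu^2 .$$

Thus $e_k$ is the Bellman error of $Q_k$. The temporal difference $d_k=Q_k(X,A)-R-\gamma V_k(X')$ is observable and has conditional mean $g_k(X,A)$. Both $d_k$ and $g_k$ are bounded by 3.

We write $[P]=\{1,\dots,P\}$. The symbols $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\preceq$ denote the operator norm, the Frobenius norm and the semidefinite order. The letters $c,C$ denote positive absolute constants that may change from line to line.

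## 3 Problem Definition

**Definition 1** A *regression routine of accuracy $b$* answers each call $\mathrm{Regress}(V)$, where $V:\mathcal X\to[-1,1]$, with a function $\tilde Q$ such that $\|\tilde Q-\mathcal TV\|_\nu^2\le b$. The answer may depend on the problem instance, on the calls made so far, and on private randomness that is independent of $\mathcal D_n$ and of the caller's randomness.

A *procedure with budget $q$* knows the candidates, $\gamma$, $b$ and $\mathcal D_n$. It makes at most $q$ calls, adaptively and with randomization, and returns an index $\hat k$. Define

$$\mathcal R(q)=\inf\sup\mathbb E[e_{\hat k}],\qquad \Phi(q)=\varepsilon^2+b+\varepsilon\sqrt{bP/q}+\frac P{qn}.$$

The infimum is over procedures with budget $q$. The supremum is over MDPs, distributions $\nu$ and candidates with $\min_ke_k\le\varepsilon^2$, and over routines of accuracy $b$.

Throughout we assume $1/n\le b\le1$, so the regressions do not beat the parametric rate of the validation sample. BErMin is a procedure with budget $P$, and (1) is Theorem 2 of Farahmand and Szepesvári (2011) in this setting.

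*Remark 1* As in the analysis of BErMin, nothing is known about the routine except its $L^2(\nu)$ error. We require accuracy for every bounded $V$, while BErMin needs it only for $V_1,\dots,V_P$. This strengthens the lower bound, but it is an additional assumption for the upper bound. It is natural when the mean reward and transition density are uniformly smooth in $(x,a)$, since all backups then lie in one smoothness ball.

## 4 Model Selection with Pooled Regressions (PoolBE)

### 4.1 The Idea Behind the Algorithm

This subsection is informal. Take a group of $m$ candidates and independent weights $w_k\sim N(0,1/m)$. Since $\mathcal T$ is affine, two calls give an approximation $f$ of $\sum_kw_kg_k$. The correlations $\langle f,g_k\rangle_\nu$ can then be estimated for the whole group by sample averages.

Suppose that the poor candidates have orthogonal residuals of squared norm $\tau$. Their correlations with $f$ are of order $\tau/\sqrt m$. The regression error can give the best candidate a spurious correlation of $\varepsilon\sqrt b$, and the sampling error is of order $\sqrt{\tau/n}$. The poor candidates therefore stand out once $\tau$ exceeds $b$, $\varepsilon\sqrt{mb}$ and $m/n$. Setting $m=P/q$ suggests $\Phi$.

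Two difficulties remain. First, residuals can be correlated, so that poor candidates make the best one look bad. We therefore eliminate in rounds, and optionally project out the dominant directions, a step called *deflation*. Second, the routine can hide any single member of a group at a cost of only $\tau/m$. We must show that it cannot hide most of them at once.

### 4.2 The PoolBE Algorithm

The inputs are a power of two $m\le P$ and a choice between the *plain* and the *deflated* variant. For sufficiently large absolute constants $C_0,C_1,C_2$, fixed in this order, set

$$L=\lceil C_0\ln(2nP)\rceil,\quad t=400L^3,\quad a=\tfrac1{250},\quad n'=\lfloor n/L\rfloor,\quad \eta=L/n',$$

$$\beta=C_1L^3b,\qquad \tau_{\min}=C_2(\beta+mL\eta).$$

Let $r=0$ in the plain variant and $r=mL$ in the deflated one. If $n<L^3$, the algorithm returns an arbitrary index. It truncates all answers of the routine to $[-2,2]$, which does not increase their error.

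For a set $U$ of at most $s$ candidates, the subroutine $\mathrm{Pool}(U,s)$ draws independent $w_k\sim N(0,1/s)$, $k\in U$. With $\Lambda=2\sqrt L$, it lets $V$ be the truncation of $\Lambda^{-1}\sum_kw_kV_k$ to $[-1,1]$ and returns

$$f=\sum_kw_kQ_k-\Big(\sum_kw_k-\Lambda\Big)\mathrm{Regress}(0)-\Lambda\,\mathrm{Regress}(V).$$

Without truncation and regression error, $f$ would equal its *target* $v=\sum_kw_kg_k$.

Each round uses a fresh batch of $n'$ transitions. Within the round we identify functions with their values on the batch, and write $\langle f,h\rangle=\frac1{n'}\sum_if_ih_i$ and $\|f\|^2=\langle f,f\rangle$.

**Algorithm 1** PoolBE

1. Set $S=S_{\rm out}=[P]$, $M=2^{\lceil\log_2P\rceil}$ and $\tau=9\sqrt m$.
2. While $S\ne\emptyset$ and $\tau>\tau_{\min}$, run the following round.
   - (a) Take a fresh batch and set $\mu=\min\{m,M\}$.
   - (b) Run $\mathrm{Pool}(S,M)$ $r$ times. Let $\Pi$ be the orthogonal projection onto the span of the outputs, and $\Pi^\perp=I-\Pi$.
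   - (c) Run $8L$ independent *trials*. In each, place $S$ in $M$ slots and split the slots uniformly at random into groups of size $\mu$. For each group $U$, obtain $f_1,\dots,f_t$ from $\mathrm{Pool}(U,\mu)$. A candidate $k\in U$ *passes* if
   $$s_k^2:=\frac1t\sum_{i=1}^t\langle\Pi^\perp f_i,d_k\rangle^2\le\frac{a^2\tau^2}{\mu}\quad\text{and}\quad\|\Pi d_k\|^2\le a\tau .$$
   - (d) Keep in $S$ the candidates that passed at least $4L$ trials.
   - (e) If $|S|\le M/2$, halve $M$. Otherwise halve $\tau$ and set $S_{\rm out}=S$.
3. Return a uniformly random element of $S_{\rm out}$.

The algorithm does not need to know $\varepsilon$ or $\nu$.

*Remark 2 (Number of calls)* We always have $|S|\le M$. The product $M\tau$ starts at no more than $18P^{3/2}$, halves in every round, and exceeds $1/n$ whenever a round begins. Hence there are at most $L$ rounds and at most $C(L^5P/m+Lr)$ calls.

## 5 Theoretical Analysis

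Section 5.1 proves an abstract result about pooled tests. Section 5.2 applies it to PoolBE, Section 5.3 proves the lower bound, and Section 5.4 compares the two bounds.

### 5.1 A Generic Theorem on Pooled Tests

**Theorem 1** *Let $h_1,\dots,h_\mu$ be vectors in a Hilbert space, and put $\Gamma_K=\frac1\mu\sum_{k\in K}h_k\otimes h_k$ for $K\subseteq[\mu]$. Fix $\beta,\theta>0$, an integer $L\ge\ln(2\mu)$ and $t=400L^3$. Let $v_i=\sum_kw_{ik}h_k$, where $w_1,\dots,w_t$ are independent $N(0,I_\mu/\mu)$ vectors.*

*With probability at least $1-3\mu e^{-L}$, the following holds for all $K\subseteq[\mu]$ and all $f_1,\dots,f_t$ with $\|f_i-v_i\|^2\le\beta$. If $\frac1t\sum_i\langle f_i,h_k\rangle^2\le\theta^2$ for every $k\in K$, then*

$$\|\Gamma_K\|_{\rm op}\le4\beta+2\theta,\qquad \operatorname{tr}\Gamma_K\le2\beta+12\sqrt\mu\,\theta .$$

The point of the trace bound is that $\beta$ is not multiplied by a power of $\mu$, although $K$ and the errors may depend on the weights.

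*Proof* Write $\Gamma=\Gamma_{[\mu]}$. By Lemma 1 in Appendix A, outside an event of probability $2\mu e^{-L}$,

$$\frac1t\sum_i|w_i|^2\le2\quad\text{and}\quad\frac1t\sum_i\langle v_i,h_k\rangle^2\ge\tfrac12\langle h_k,\Gamma h_k\rangle\ \text{ for all }k.\tag{2}$$

Summing the second inequality over $k\in K$ gives

$$\tfrac12\|\Gamma_K\|_{\rm op}^2\le\tfrac12\operatorname{tr}(\Gamma_K\Gamma)\le\frac1t\sum_i\langle v_i,\Gamma_Kv_i\rangle\le2\theta^2+2\beta\|\Gamma_K\|_{\rm op}.$$

This implies the first bound.

For the second, let $\omega=\sqrt\mu\,\theta$ and let $\mathbf e_1,\dots,\mathbf e_\mu$ be the standard basis of $\mathbb R^\mu$. Define

$$\tilde h_k=h_k\oplus\sqrt\omega\,\mathbf e_k,\qquad\tilde v_i=v_i\oplus\sqrt\omega\,w_i,\qquad\tilde f_i=f_i\oplus\Big(-\omega^{-1/2}\sum_{k\in K}\langle f_i,h_k\rangle\mathbf e_k\Big).$$

The $\tilde h_k$ are linearly independent. Define $\tilde\Gamma_K$ and $\tilde\Gamma$ from them as before, and let $\Pi_K$ project onto $\operatorname{span}\{\tilde h_k:k\in K\}$. By construction $\Pi_K\tilde f_i=0$. Hence, by (2),

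$$\frac1t\sum_i\|\Pi_K\tilde v_i\|^2\le\frac1t\sum_i\|\tilde v_i-\tilde f_i\|^2\le\beta+4\omega+\frac{2\mu\theta^2}\omega=\beta+6\omega .$$

Since $\operatorname{tr}\Gamma_K\le\operatorname{tr}\tilde\Gamma_K$, it remains to prove that, with probability at least $1-\mu e^{-L}$,

$$\frac1t\sum_i\|\Pi_K\tilde v_i\|^2\ge\tfrac12\operatorname{tr}\tilde\Gamma_K\quad\text{for all }K.\tag{3}$$

*A union bound over lists.* Fix $l\ge0$ and a list of distinct indices $k_1,\dots,k_p$ with $2^l\le p<2^{l+1}$. Apply Gram–Schmidt to $\tilde h_{k_1},\dots,\tilde h_{k_p}$ to obtain $u_1,\dots,u_p$, and let $B$ project onto $\operatorname{span}\{u_{2^l},\dots,u_p\}$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $B\tilde\Gamma B$ on this span. There are at most $2^l$ of them, and

$$\frac1t\sum_i\|B\tilde v_i\|^2=\sum_j\lambda_j\chi_j,$$

where the $t\chi_j$ are independent $\chi^2_t$ variables.

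Lemma 1 gives $\mathbb E\exp\big(t(1-\chi_j)_+^2/8\big)\le2$. So

$$\sum_j(1-\chi_j)_+^2\le24\cdot2^lL/t\tag{4}$$

fails with probability at most $(2e^{-3L})^{2^l}$. There are at most $\mu^{2^{l+1}}$ lists for each $l$, and $2\mu^2\le e^{2L}$. There are at most $\log_2(2\mu)\le\mu$ values of $l$. Thus (4) holds for all lists with probability at least $1-\mu e^{-L}$.

*A greedy ordering.* Fix a nonempty $K$ and put $z=\operatorname{tr}\tilde\Gamma_K$. We order $K$ as follows. Given $u_1,\dots,u_{p-1}$, let $y_k$ be the component of $\tilde h_k$ orthogonal to them, and let $G_p=\frac1\mu\sum_{k\in K}y_k\otimes y_k$. Choose $k_p$ to maximize $\langle y_k,G_py_k\rangle/\|y_k\|^2$ among the unused indices of $K$.

The maximum is at least the average with weights $\|y_k\|^2$, so

$$\langle u_p,\tilde\Gamma_Ku_p\rangle\ge\frac{\|G_p\|_F^2}{\operatorname{tr}G_p}\ge\frac{\|G_p\|_F^2}z .$$

The left sides sum to $z$. Also $\|G_p\|_F$ is nonincreasing, because $G_{p+1}$ is a compression of $G_p$. Therefore $\|G_p\|_F^2\le z^2/p$.

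Let $B_l$ project onto $\operatorname{span}\{u_p:2^l\le p<2^{l+1},\ p\le|K|\}$. The ordered eigenvalues $\lambda_j'$ of $B_l\tilde\Gamma_KB_l=B_lG_{2^l}B_l$ satisfy $\sum_j\lambda_j'^2\le z^22^{-l}$. They also satisfy $\lambda_j'\le\lambda_j$, since $\tilde\Gamma_K\preceq\tilde\Gamma$. By (4) and Cauchy–Schwarz,

$$\frac1t\sum_i\|B_l\tilde v_i\|^2\ge\sum_j\lambda_j'\chi_j\ge\operatorname{tr}(B_l\tilde\Gamma_K)-z\sqrt{24L/t}.$$

The $B_l$ sum to $\Pi_K$, and there are at most $\log_2(2\mu)\le1.5L$ of them. Since $1.5L\sqrt{24L/t}<1/2$, summing over $l$ proves (3). ∎

### 5.2 An Oracle Inequality for PoolBE

**Theorem 2** *In the setting of Section 3, let $\varepsilon^2=\min_ke_k$. Put $\alpha=\sqrt m$ for the plain variant and $\alpha=1$ for the deflated variant. Then PoolBE satisfies*

$$\mathbb E[e_{\hat k}]\le C\alpha\,\varepsilon^2+CL^3\Big(b+\varepsilon\sqrt{mb}+\frac mn\Big).$$

*The plain variant makes at most $CL^5P/m$ calls. The deflated variant makes at most $C(L^5P/m+L^2m)$.*

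*Proof* If $n<L^3$, then $L^3b\ge1$ and the bound is trivial. Assume $n\ge L^3$, so that $\eta\le2L^2/n\le2L^2b$. Let $*$ be an index with $e_*=\varepsilon^2$. Until the last step, $C$ does not depend on $C_2$.

Fix a round and condition on the earlier ones. For $K\subseteq S$, let $\Sigma_K$ and $\hat\Sigma_K$ denote the operator $\frac1M\sum_{k\in K}g_k\otimes g_k$ on $L^2(\nu)$ and on the batch, respectively. Put

$$\lambda=\|\Pi^\perp\hat\Sigma_S\Pi^\perp\|_{\rm op},\qquad\tau_U=\frac1\mu\sum_{k\in U}\|g_k\|^2\ \text{ for a group }U.$$

The calls of the round do not depend on its batch. Hence the functions returned by Pool are independent of the batch.

**Step 1: good events.** Outside an event of probability $CP^2L^4e^{-L}$, the following six statements hold.

(E1) *For all $K\subseteq S$, and for $F$ equal to the trace or the operator norm, $F(\hat\Sigma_K)\le2F(\Sigma_K)+C\eta$ and $F(\Sigma_K)\le2F(\hat\Sigma_K)+C\eta$. Also $\|g_*\|^2\le2\varepsilon^2+C\eta$.*

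Apply Lemma 2 to each scalar $g_k(X,A)$ and to the vector $(g_k(X,A)/\sqrt M)_{k\in S}$. The principal submatrices of this vector's true and empirical second moments have the same nonzero eigenvalues as $\Sigma_K$ and $\hat\Sigma_K$.

(E2) *Every output $f$ of Pool and its target $v$ satisfy $\|f-v\|^2\le\beta$.*

By Lemma 2, each regression error has squared empirical norm at most $2b+C\eta$. A Gaussian tail bound gives $|\sum_kw_k|\le\Lambda$. For each $x'$, the variable $\sum_kw_kV_k(x')$ is centered Gaussian with variance at most 1. Truncation therefore contributes expected squared norm at most $e^{-\Lambda^2/2}=e^{-2L}$, and by Markov's inequality it contributes at most $e^{-L}\le b$. In total, $\|f-v\|^2\le CL(b+\eta)\le\beta$.

(E3) *For all $k\in S$ and all outputs $f$, $\|\Pi(d_k-g_k)\|^2\le Cr\eta$ and $|\langle\Pi^\perp f,d_k-g_k\rangle|\le C\sqrt\eta\,\|f\|$.*

Condition on the outputs and on the state–action pairs of the batch. The entries of $d_k-g_k$ are then independent, centered and bounded. Apply Hoeffding's inequality to their inner products with $\Pi^\perp f$ and with an orthonormal basis of the range of $\Pi$.

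(E4) *For every group $U$, $\frac1t\sum_i\|v_i\|^2\le2\tau_U$. Moreover, the conclusion of Theorem 1 holds for $h_k=\Pi^\perp g_k$, with zero vectors in the empty slots, and for*

$$\theta_U=a\tau/\sqrt\mu+C\sqrt{\eta(\beta+\tau_U)}.$$

Condition on the batch, on $\Pi$ and on the partition, and apply Lemma 1 and Theorem 1. We choose the constant in $\theta_U$ so that, by (E2) and (E3), every passing $k\in U$ satisfies $\frac1t\sum_i\langle\Pi^\perp f_i,h_k\rangle^2\le\theta_U^2$.

(E5) *In the deflated variant, $\lambda\le C(\beta+\operatorname{tr}\hat\Sigma_S/m)$.*

Given the batch, the targets $v_1,\dots,v_r$ in step (b) are independent $N(0,\hat\Sigma_S)$ vectors in a space of dimension at most $P$. By Cauchy–Schwarz and Markov's inequality, for every $u$,

$$\mathbb E\big[\langle u,v\rangle^2\,\mathbf 1\{\|v\|^2>12\operatorname{tr}\hat\Sigma_S\}\big]\le\sqrt{3/12}\,\langle u,\hat\Sigma_Su\rangle .$$

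Lemma 2 applied to the vectors $v_i\mathbf 1\{\|v_i\|^2\le12\operatorname{tr}\hat\Sigma_S\}$ thus gives

$$\hat\Sigma_S\preceq\frac4r\sum_iv_i\otimes v_i+\frac{CL\operatorname{tr}\hat\Sigma_S}r\,I .$$

A unit vector $u$ in the range of $\Pi^\perp$ has $\langle u,v_i\rangle^2\le\beta$ by (E2). Since $r=mL$, (E5) follows.

(E6) *If $*\in S$, then in at least $4L$ trials the group $U$ containing $*$ satisfies*

$$Y:=\frac1t\sum_i\langle v_i,\Pi^\perp g_*\rangle^2+\eta\tau_U\le4\Big(\frac{\|g_*\|^4}\mu+\lambda\|g_*\|^2+\eta\|g_*\|^2+\eta\operatorname{tr}\hat\Sigma_S\Big).$$

Given the batch and $\Pi$, the values of $Y$ in different trials are independent. Any other candidate joins the group of $*$ with probability at most $\mu/M$, so the bracket bounds $\mathbb EY$. By Markov's inequality each trial satisfies the bound with probability at least $3/4$. Hoeffding's inequality gives (E6).

For large $C_0$, these events hold in all rounds with probability at least $1-1/n$. We assume this from now on.

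**Step 2: the survivors are good on average.** We show by induction that, initially and after each round,

$$\operatorname{tr}\Sigma_S\le\tau,\qquad\text{and, in the plain variant,}\quad\|\Sigma_S\|_{\rm op}\le34\beta+\frac{\tau}{\sqrt{\min\{m,M\}}}.\tag{5}$$

Initially this holds because $\operatorname{tr}\Sigma_S\le9$.

Suppose that (5) holds when a round begins, and recall that $\tau>\tau_{\min}$. In each trial the average of $\tau_U$ over the groups is $\operatorname{tr}\hat\Sigma_S\le3\tau$. By Jensen's inequality, for large $C_2$ the average of $\theta_U$ is at most $2a\tau/\sqrt\mu$.

Let $K$ be the set of candidates that pass the trial. Averaging the trace bound of Theorem 1 over the groups gives

$$\frac1M\sum_{k\in K}\|\Pi^\perp g_k\|^2\le2\beta+24a\tau .$$

By (E3), each $k\in K$ also has $\|\Pi g_k\|^2\le2a\tau+Cr\eta$. Hence $\operatorname{tr}\hat\Sigma_K\le27a\tau$ for large $C_2$. In the plain variant, averaging the operator norm bound gives $\|\hat\Sigma_K\|_{\rm op}\le4\beta+4a\tau/\sqrt\mu$.

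Let $S'$ be the set kept in step (d). Then $\hat\Sigma_{S'}$ is at most twice the average of $\hat\Sigma_K$ over the trials. By (E1),

$$\operatorname{tr}\Sigma_{S'}\le108a\tau+C\eta\le\tau/2 .$$

In the plain variant, for large $C_1$, we likewise get $\|\Sigma_{S'}\|_{\rm op}\le17\beta+16a\tau/\sqrt\mu$. Step (e) either halves $\tau$, or halves $M$ and thereby doubles $\Sigma_{S'}$. In both cases (5) is restored.

**Step 3: the best candidate survives.** Put

$$\tau_*=\tau_{\min}+C_2\big(\alpha\varepsilon^2+\varepsilon\sqrt{m\beta}\big),$$

and consider a round with $*\in S$ and $\tau\ge\tau_*$. We have $\mu\lambda\le C(m\beta+\alpha\tau)$. This follows from (5) and (E1) in the plain variant, and from (E5) in the deflated one.

By (E2)–(E4), $s_*^2\le C(Y+\beta\|g_*\|^2+\eta\beta)$. So in each trial counted in (E6),

$$\mu s_*^2\le C\Big(\|g_*\|^4+\|g_*\|^2(m\beta+\alpha\tau)+m\eta\big(\|g_*\|^2+\tau\big)\Big).$$

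By (E1) and the definition of $\tau_*$, each of $\alpha\|g_*\|^2$, $\|g_*\|\sqrt{m\beta}$ and $mL\eta$ is at most $C\tau/C_2$. For large $C_2$, it follows that $\mu s_*^2\le a^2\tau^2$ and $\|\Pi d_*\|^2\le2\|g_*\|^2+Cr\eta\le a\tau$. Thus $*$ is kept.

**Step 4: conclusion.** The loop ends either with $\tau\le\tau_{\min}$ or with $S=\emptyset$. By Step 3, the final value of $\tau$ is at most $\tau_*$ in both cases.

When $S_{\rm out}$ was last set, it had more than $M/2$ elements and satisfied (5) with this final $\tau$. Its average Bellman error is therefore at most $2\tau_*$. The exceptional event adds at most $9/n$ to the expectation. Substituting the values of $\beta$ and $\eta$ gives the error bound, and Remark 2 gives the number of calls. ∎

### 5.3 A Lower Bound for All Procedures

**Theorem 3** *Let $\gamma\in[1/2,1)$, $1\le q\le P$, $1/n\le b\le1$ and $0\le\varepsilon\le1$. For every procedure with budget $q$, there are a finite one-action MDP, a distribution $\nu$, candidates with $\min_ke_k\le\varepsilon^2$, and a routine of accuracy $b$, such that*

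$$\mathbb P\Big(e_{\hat k}\ge c\min\{\Phi(q),\sqrt b\}\Big)\ge\frac14 .$$

*This remains true if the procedure knows $\nu$.*

The main step replaces one candidate's residual by its conditional expectation given a short noisy observation. This makes the residual small. The routine then builds its errors from that same observation, so the replacement cannot be detected until the calls have used the observation up.

*Proof* It suffices to prove the bound with $\Phi$ replaced by each of its four terms. For $\varepsilon^2$, take the constant reward $\varepsilon$ and let all candidates be zero. For the other terms, put $m=P/q$. We use random MDPs with a size parameter $N$, and $o(1)$ refers to $N\to\infty$ with everything else fixed.

**Step 1: the MDPs.** The state space is $[N]\cup\{-1,1\}^P$, and $\nu$ is uniform on $[N]$. All rewards are zero, and the states $y\in\{-1,1\}^P$ are absorbing. Set $Q_k=0$ on $[N]$ and $Q_k(y)=y_k$.

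Fix $\rho\in(0,1/2]$ and $\kappa\in[0,1)$. Independently for each $x\in[N]$, draw $\xi(x)\sim N(0,I_P)$. From $x$ the process moves to $\operatorname{sign}(Z)$, where the vector $Z\in\mathbb R^P$ is drawn as follows.

- In *world 0*, the coordinates of $Z$ are independent, with $Z_k\sim N(\rho\xi_k(x),1-\rho^2)$.
- In *world $j\in[P]$*, the $j$th coordinate is instead $Z_j\sim N(\rho\kappa\psi(x),1-\rho^2\kappa^2)$. Here $\psi(x)$ is standard normal and jointly Gaussian with $\xi(x)$. It has correlation $\kappa$ with $\xi_j(x)$ and is independent of the other coordinates.

In every world, $Z$ is standard normal once $\xi$ and $\psi$ are averaged out. The sampled states $X_1,\dots,X_n$ are distinct with probability $1-o(1)$, and we condition on this throughout.

For a call $V$ and a standard normal $Z$, define

$$v_0=\mathbb E[V(\operatorname{sign}Z)],\qquad w=\mathbb E[Z\,V(\operatorname{sign}Z)].$$

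Bessel's inequality gives $|w|\le1$. Expand $V\circ\operatorname{sign}$ in orthonormal Hermite polynomials. If two jointly Gaussian standard normal variables have correlation $\varrho$, conditioning one on the other multiplies the Hermite polynomial of degree $p$ by $\varrho^p$ (Mehler's formula). Hence, in world $j$ and on $[N]$,

$$\gamma^{-1}\mathcal TV=v_0+\rho\sum_{k\ne j}w_k\xi_k+\rho\kappa w_j\psi+\Delta_V.\tag{6}$$

The remainder $\Delta_V$ is orthogonal to the other terms and has mean square at most $\rho^4$. The nonconstant terms together have mean square at most $\rho^2$.

For $V=V_k$ we have $v_0=0$ and $w_k=\sqrt{2/\pi}$. So $\mathbb Ee_k\ge2\gamma^2\rho^2/\pi>\rho^2/7$ for $k\ne j$. The same expansion gives $\mathbb Ee_j\le\gamma^2\rho^2\kappa^2$.

Call a realization of world $j$ *regular* if

$$e_j\le\rho^2\kappa^2,\qquad\min_{k\ne j}e_k\ge\rho^2/7,\qquad\|\psi\|_\nu\le2,$$

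and if $\|\Delta_V\|_\nu\le2\rho^2$ and $\|\mathcal TV-\gamma v_0\|_\nu\le2\rho$ for all calls $V$. The last two functions are linear in the restriction of $V$ to $\{-1,1\}^P$, which lies in a bounded finite-dimensional set. By the law of large numbers, world $j$ is regular with probability $1-o(1)$.

In each case below we choose $\rho\kappa\le\varepsilon$ and construct a routine that has accuracy $b$ in regular worlds. We then show that $\mathbb P(\hat k\ne j)\ge0.3-o(1)$ in world $j$, for uniformly random $j$. For large $N$, some regular realization must then have $\mathbb P(e_{\hat k}\ge\rho^2/7)\ge1/4$.

**Step 2: the term $b$.** Take $\kappa=0$ and $\rho=\sqrt b/2$, and answer each call with the constant $\gamma v_0$. This has accuracy $b$ in regular worlds. Neither the law of the data nor the answering rule depends on $j$, so $\mathbb P(\hat k\ne j)=1-1/P\ge1/2$.

**Step 3: a reference experiment.** Let $\sigma=\sqrt b/7$, and from now on require $\rho^2\le\sigma$. The *ideal answer* to a call is

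$$\gamma\big(v_0+\rho\langle w,\xi(x)\rangle+\sigma\zeta(x)\big),\qquad x\in[N],\tag{7}$$

where the $\zeta(x)$ are fresh independent standard normal variables. The answer is zero outside $[N]$. Let $\mathbb P_0$ be the law of the run in world 0 with ideal answers. Let $w_s$ be the vector $w$ of the $s$th call, and put

$$H_j=\frac{\rho^2}{\sigma^2}\sum_sw_{sj}^2 .$$

Then $\sum_jH_j\le\rho^2q/\sigma^2$. Suppose that $H\in(0,1]$ satisfies $\rho^2\le\sigma^2mH/10$, and define $\mathcal E_j=\{\hat k\ne j,\ H_j\le H\}$. Markov's inequality gives

$$\frac1P\sum_j\mathbb P_0(\mathcal E_j)\ge\frac12-\frac1{10}=0.4.\tag{8}$$

For a given $j$, define $\bar\zeta$ by $\sigma\bar\zeta=\rho w_j\xi_j+\sigma\zeta$. The answer (7) becomes

$$\gamma\Big(v_0+\rho\sum_{k\ne j}w_k\xi_k+\sigma\bar\zeta\Big).\tag{9}$$

On $\mathcal E_j$ every call has $\rho|w_j|\le\sigma$. So, outside an event of probability $o(1)$, every call on $\mathcal E_j$ satisfies

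$$\rho|w_j|\le\sigma,\qquad\|\bar\zeta\|_\nu\le3.\tag{10}$$

In a regular world $j$, an answer of the form (9) that satisfies (10) is admissible. Indeed, by (6) its $L^2(\nu)$ error is at most $2\rho^2+2\sigma+3\sigma\le\sqrt b$.

The routines below use answers of the form (9), and switch to the exact backup whenever such an answer would be inadmissible. They therefore always have accuracy $b$. In a regular world, no switch occurs on a run that satisfies (10).

**Step 4: the term $\varepsilon\sqrt{mb}$.** We may assume $0<\varepsilon^2\le mb$, since otherwise this term is at most $\varepsilon^2$. Choose

$$\rho^2=\min\Big\{\varepsilon\sigma\sqrt{\tfrac m{10}},\ \frac{\sigma^2m}{10},\ \sigma\Big\},\qquad H=\frac{10\rho^2}{\sigma^2m},\qquad\kappa^2=\frac H{1+H}.$$

Then $H\le1$, $\rho^2\kappa^2\le\varepsilon^2$ and $\rho^2\ge c\min\{\varepsilon\sqrt{mb},\sqrt b\}$.

Fix $j$. Take independent standard Brownian motions $W_x$, and set

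$$O_x(h)=h\,\xi_j(x)+W_x(h),\qquad\psi(x)=\frac{O_x(H)}{\sqrt{H(1+H)}}.$$

This $\psi$ has the law required in Step 1.

The routine keeps a clock $h$, which starts at zero. On a call with $w_j\ne0$, it sets $\delta=\rho^2w_j^2/\sigma^2$ and answers (9) with

$$\bar\zeta(x)=\operatorname{sign}(w_j)\,\frac{O_x(h+\delta)-O_x(h)}{\sqrt\delta}.$$

It then advances the clock by $\delta$. If $w_j=0$, it takes $\bar\zeta$ from a spare supply of standard normal variables. The final reading of the clock is $H_j$.

First run this rule in world 0, without switching. There the $W_x$ are independent of $\xi$, the data and the procedure's randomness, and each $\delta$ is determined before its increment is read. The normalized increments of $W_x$ are thus fresh standard normal variables, and the drift contributes exactly $\rho w_j\xi_j$ to $\sigma\bar\zeta$. So the run has law $\mathbb P_0$.

Now compare with world $j$. Let $\mathcal G$ consist of the coordinates $(\xi_k)_{k\ne j}$, the paths $O_x$ on $[0,H]$, the spare variables, the states $X_1,\dots,X_n$ and the procedure's randomness. Its law is the same in both worlds. Given $\mathcal G$, the $\xi_j(x)$ are independent, with

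$$\xi_j(x)\sim N\Big(\frac{O_x(H)}{1+H},\frac1{1+H}\Big)=N\big(\kappa\psi(x),1-\kappa^2\big).$$

Let $Z_i$ be the vector that generates the $i$th sampled transition. Since the $X_i$ are distinct, in world 0 the $Z_{ij}$ are conditionally independent given $\mathcal G$, with law $N(\rho\kappa\psi(X_i),1-\rho^2\kappa^2)$. This is also their conditional law in world $j$. The other coordinates are generated in the same way in both worlds. Hence $(\mathcal G,Z_1,\dots,Z_n)$ has the same law in both.

As long as the clock does not pass $H$, the run is the same function of $(\mathcal G,Z_1,\dots,Z_n)$ in both worlds. So the event that $\mathcal E_j$ occurs and all calls satisfy (10) has the same probability in both. By (8), $\mathbb P(\hat k\ne j)\ge0.4-o(1)$.

**Step 5: the term $m/n$.** Take $\kappa=0$, $H=1$ and

$$\rho^2=\min\Big\{\frac m{8000n},\ \frac{\sigma^2m}{10},\ \sigma\Big\}.$$

Since $b\ge1/n$, we have $\rho^2\ge c\min\{m/n,\sqrt b\}$. The routine gives the ideal answers (7), although $\xi_j$ now has no effect on the transitions of world $j$. Let $\mathbb P_j$ be the law of this run, without switching. We bound the total variation distance between the procedure's views under $\mathbb P_0$ and $\mathbb P_j$.

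Both experiments can be generated by first drawing independent standard normal $Z_i\in\mathbb R^P$ and $Z_i'\in\mathbb R$, $i\le n$. Under $\mathbb P_0$ we then draw $\xi(X_i)\sim N(\rho Z_i,(1-\rho^2)I)$. Under $\mathbb P_j$ we do the same, but replace $Z_{ij}$ by $Z_i'$ in the mean. At unsampled states, $\xi$ is standard normal in both.

Condition on the $X_i$, $Z_i$ and $Z_i'$, on all the noise $\zeta$, and on the procedure's randomness. Orthonormalize $w_1,w_2,\dots$ as they arrive, obtaining $\bar w_1,\bar w_2,\dots$, with $\bar w_s=0$ if $w_s$ lies in the span of its predecessors. The measurements $\langle\bar w_s,\xi(x)\rangle$ determine the run.

The conditional law of $\xi(x)$ is an isotropic Gaussian. So, given the earlier measurements, a new measurement at $X_i$ with $\bar w_s\ne0$ is Gaussian with variance $1-\rho^2$ in both experiments. The two means differ by $\rho\bar w_{sj}(Z_{ij}-Z_i')$. At unsampled states the laws agree. By the chain rule, the conditional Kullback–Leibler divergence is

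$$\frac{\rho^2}{2(1-\rho^2)}\sum_{i=1}^n(Z_{ij}-Z_i')^2\;\mathbb E_0[\ell_j\mid\text{conditioning}],\qquad\ell_j=\sum_s\bar w_{sj}^2 .$$

We have $\sum_j\ell_j\le q$. By Markov's inequality, $\sum_i(Z_{ij}-Z_i')^2\le40n$ with probability at least $0.95$. Pinsker's and Jensen's inequalities now give

$$\frac1P\sum_j\mathrm{TV}(\mathbb P_0,\mathbb P_j)\le0.05+\sqrt{20n\rho^2/m}\le0.1 .$$

By (8), $\frac1P\sum_j\mathbb P_j(\mathcal E_j)\ge0.3$. Under $\mathbb P_j$ too, (10) holds on $\mathcal E_j$ outside an event of probability $o(1)$. Hence $\mathbb P(\hat k\ne j)\ge0.3-o(1)$. ∎

*Remark 3* In the MDPs of Step 1, the next states lie outside the support of $\nu$. The assumptions behind (1) allow this. Theorem 3 makes no claim about problems with additional coverage, where tournament methods may apply.

### 5.4 The Price of Fewer Regressions

**Corollary 1** *Under the assumptions of Theorem 3, suppose that $\Phi(q)\le\sqrt b$, and that $\varepsilon^2\le b$ or $q\ge\sqrt P$. Then*

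$$\mathcal R(q)\ge c\,\Phi(q)\qquad\text{and}\qquad\mathcal R(CL^5q)\le CL^3\,\Phi(q).$$

*Proof* The first inequality follows from Theorem 3. For the second, apply Theorem 2 with the power of two $m\in(P/2q,P/q]$. If $\varepsilon^2\le b$, use the plain variant and note that $\sqrt m\,\varepsilon^2\le\varepsilon\sqrt{mb}$. If $q\ge\sqrt P$, use the deflated variant and note that $m\le q$. ∎

**Corollary 2** *Fix $P$, $q\ge1$, $A\ge1$ and $\gamma\ge1/2$. Suppose that, for all $n$ and $b$, some procedure with budget $q$ guarantees*

$$e_{\hat k}\le A\big(\min_ke_k+b\big)+\delta_n$$

*with probability greater than $3/4$, where $\delta_n\to0$. Then $q\ge cP/A^2$.*

*Proof* We may assume $q\le P$. Apply Theorem 3 with $\varepsilon^2=b=1/P$ and $n\ge P$. Then $\min\{\Phi(q),\sqrt b\}\ge b\sqrt{P/q}$, so $c\,b\sqrt{P/q}\le2Ab+\delta_n$. Let $n\to\infty$. ∎

Thus BErMin uses the optimal number of regressions for its oracle inequality, up to a constant. The dependence $P/A^2$ is also sharp up to logarithms, because the plain variant of PoolBE has expected error at most $CL^3\big(\sqrt m\,(\varepsilon^2+b)+m/n\big)$.

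The obstruction in Corollary 2 arises when $\varepsilon^2$ and $b$ are comparable. Large savings are possible on either side of this case.

- If $\varepsilon=0$, take $m$ of order $\min\{P,nb\}$. The error is $O(L^3b)$ with $O\big(L^5(1+P/(nb))\big)$ calls. At the nonparametric rate $b=n^{-2s/(2s+d)}$, one regression serves about $n^{d/(2s+d)}$ candidates. The term $P/(qn)$ in Theorem 3 shows that it cannot serve substantially more.
- If $\varepsilon^2\ge L^6\sqrt P\,b$, take the deflated variant with $m$ of order $\sqrt P$. The error is $O(\varepsilon^2)$ with $O(L^5\sqrt P)$ calls.

## 6 Conclusion

We treated the number of regressions as a resource in Bellman-error model selection. With a black-box routine, the guarantee of BErMin needs a number of regressions linear in the number of candidates. A smaller budget costs the two terms $\varepsilon\sqrt{bP/q}$ and $P/(qn)$. Under the conditions of Corollary 1, pooled regressions show that this is the whole cost, up to logarithmic factors.

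### Future Work

A) Our bounds need not match when both $q<\sqrt P$ and $b<\varepsilon^2$. We have not determined the minimax error there.

B) The lower bound is capped at $\sqrt b$ because our routine discards the nonlinear part of (6). We do not know whether the cap can be removed.

C) The upper bound assumes independent transitions and a common accuracy $b$. Extending it to a single trajectory and to candidate-dependent accuracies would bring it closer to the generality of BErMin.

## Appendix

### A Two Concentration Inequalities

The first lemma is a special case of Lemma 1 of Laurent and Massart (2000), obtained by diagonalizing the covariance.

**Lemma 1** *Let $v_1,\dots,v_t$ be independent copies of a centered finite-dimensional Gaussian vector $v$ with $\mathbb E\|v\|^2=1$, and let $\chi=\frac1t\sum_i\|v_i\|^2$. Then $\mathbb P(\chi\le1-z)\le e^{-tz^2/4}$ for $z>0$, and $\mathbb P(\chi\ge2)\le e^{-t/8}$.*

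**Lemma 2** *Let $z_1,\dots,z_N$ be independent copies of a random vector $z$ in a $d$-dimensional Hilbert space, with $\|z\|^2\le B$. Put $\Gamma=\mathbb E[z\otimes z]$, $\hat\Gamma=\frac1N\sum_iz_i\otimes z_i$ and $\omega=16BL/N$. With probability at least $1-2de^{-L}$,*

$$\hat\Gamma\preceq2\Gamma+\omega I\qquad\text{and}\qquad\Gamma\preceq2\hat\Gamma+\omega I .$$

*Proof* The claim is trivial if $B=0$ or $N\le16L$. Otherwise consider the independent positive semidefinite matrices

$$(\Gamma+\omega I)^{-1/2}(z_i\otimes z_i+\omega I)(\Gamma+\omega I)^{-1/2}.$$

They have mean $I$ and norm at most $1+B/\omega\le R:=N/(8L)$. By the matrix Chernoff inequality (Tropp 2012, Theorem 1.1), their average has an eigenvalue below $1/2$ with probability at most $de^{-N/(8R)}$, and an eigenvalue above 2 with probability at most $d(e/4)^{N/R}$. Both bounds are at most $de^{-L}$. Outside these events,

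$$\tfrac12(\Gamma+\omega I)\preceq\hat\Gamma+\omega I\preceq2(\Gamma+\omega I),$$

which gives the claim. ∎

## References

Agarwal, A., J. C. Duchi, P. L. Bartlett, and C. Levrard: 2011, 'Oracle inequalities for computationally budgeted model selection'. In: *COLT*.

Arias-Castro, E., E. J. Candès, and M. A. Davenport: 2013, 'On the fundamental limits of adaptive sensing'. *IEEE Transactions on Information Theory* **59**.

Baston, R. A. and Y. Nakatsukasa: 2022, 'Stochastic diagonal estimation: probabilistic bounds and an improved algorithm'. arXiv:2201.10684.

Bekas, C., E. Kokiopoulou, and Y. Saad: 2007, 'An estimator for the diagonal of a matrix'. *Applied Numerical Mathematics* **57**.

Diakonikolas, I., G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart: 2016, 'Robust estimators in high dimensions without the computational intractability'. In: *FOCS*.

Duan, Y., C. Jin, and Z. Li: 2021, 'Risk bounds and Rademacher complexity in batch reinforcement learning'. In: *ICML*. arXiv:2103.13883.

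Eldan, R.: 2013, 'Thin shell implies spectral gap up to polylog via a stochastic localization scheme'. *Geometric and Functional Analysis* **23**.

Farahmand, A.-m. and Cs. Szepesvári: 2011, 'Model selection in reinforcement learning'. *Machine Learning* **85**.

Hsu, D., S. M. Kakade, J. Langford, and T. Zhang: 2009, 'Multi-label prediction via compressed sensing'. In: *NIPS*.

Laurent, B. and P. Massart: 2000, 'Adaptive estimation of a quadratic functional by model selection'. *The Annals of Statistics* **28**.

Liu, P., L. Zhao, S. Agarwal, J. Liu, A. Huang, P. Amortila, and N. Jiang: 2025, 'Model selection for off-policy evaluation: new algorithms and experimental protocol'. In: *NeurIPS*. arXiv:2502.08021.

Meyer, R. A., C. Musco, C. Musco, and D. P. Woodruff: 2021, 'Hutch++: optimal stochastic trace estimation'. In: *SOSA*.

Sutton, R. S. and A. G. Barto: 2018, *Reinforcement Learning: An Introduction*, 2nd edition. MIT Press.

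Tropp, J. A.: 2012, 'User-friendly tail bounds for sums of random matrices'. *Foundations of Computational Mathematics* **12**.

van der Laan, L., V. Syrgkanis, and N. Kallus: 2026, 'Model selection for off-policy evaluation via Bellman tournaments'. arXiv:2610.35748.

Xie, T. and N. Jiang: 2021, 'Batch value-function approximation with only realizability'. In: *ICML*. arXiv:2008.04990.

Zitovsky, J. P., D. de Marchi, R. Agarwal, and M. R. Kosorok: 2023, 'Revisiting Bellman errors for offline model selection'. In: *ICML*. arXiv:2302.00141.
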